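\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rvY}{\mathrm{Y}}
\newcommand{\rvZ}{\mathrm{Z}}
\newcommand{\rvU}{\mathrm{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}[2]{\mathrm{D}(#1\|#2)}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title{A Short Proof of the Capacity-Loss Bound\\ for Input Symbol Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the capacity that a finite-alphabet discrete memoryless channel (DMC) loses when only some of its input symbols are used. Egger, Bitar, Wachter-Zeh, G\"und\"uz and Weinberger bounded this loss through the $\chi^2$-distance, assumed finite, from one distinguished row of the transition matrix to the convex hull of the selected rows. We derive their bound from the minimax formula for capacity in three short estimates, with no auxiliary lemmas. The proof covers their whole parameter range $0<\eta\le 1/(2|\cY|)$, where $\cY$ is the output alphabet, and lowers their additive term $4|\cY|\eta$ to $2(|\cY|-1)\eta$. It also avoids a step of the original argument that uses an inequality in the wrong direction.
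\end{abstract}

\section{Introduction}

We study the price, in capacity, of restricting a DMC $W$ with finite input alphabet $\cX$ and finite output alphabet $\cY$ to a subset $\cR\subseteq\cX$ of its inputs. A smaller input alphabet simplifies the communication system, so it is useful to certify that a given selection loses little.

Subset selection with a uniform input distribution was considered in \cite{mezghani}. For the amplitude-constrained Gaussian channel, the authors of \cite{barletta} bound the number of inputs needed to come within a given gap of capacity. One of their tools is a $\chi^2$ stability bound for differential entropy.

The closest work, and the subject of this paper, is that of Egger et al.\ \cite{egger}. Its main theorem bounds the capacity loss in terms of the $\chi^2$-distance from one distinguished row to the convex hull of the rows in $\cR$. The row is determined by the \emph{pseudo-capacity} of \cite{identification}, in which output distributions must have all masses at least $\eta$, for some $0<\eta\le 1/(2|\cY|)$. The proof in \cite{egger}, which is the only one we know of, adds artificial rows to the channel, replaces both capacities by pseudo-capacities using a lemma from \cite{identification}, and then compares the two pseudo-capacities.

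In this work, we prove the theorem directly, with a smaller additive term. We keep the idea from \cite{egger} of combining Cauchy--Schwarz with a variance bound for a log-likelihood ratio. The new ingredient is that one number,
\begin{equation}
    \rho:=1-(|\cY|-1)\eta, \label{eq:rho}
\end{equation}
plays two roles. Forcing all output masses to be at least $\eta$ lets the mean of the log-likelihood ratio exceed the capacity of the selected inputs by at most $\log(1/\rho)$. It also forces all masses to be at most $\rho$, which raises the pointwise lower bound on the log-likelihood ratio by the same $\log(1/\rho)$. The two shifts cancel in the variance bound.

\section{Problem Formulation}

\paragraph*{Notation}
Alphabets are finite, logarithms are natural, and $0\log 0=0$. We write $\cP(\cY)$ for the set of distributions on $\cY$, and $\kl{P}{Q}$ for the KL-divergence, which is non-negative and convex in $P$. We set
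\[
    \chi^2(P,V):=\sum_{y:\,V(y)>0}\frac{(P(y)-V(y))^2}{V(y)}
\]
if $P$ vanishes wherever $V$ does, and $\chi^2(P,V):=\infty$ otherwise.

A DMC is a family $W=\{W_x\}_{x\in\cX}$ of rows $W_x\in\cP(\cY)$. For a non-empty set $\cR\subseteq\cX$, let $W_\cR:=\{W_r\}_{r\in\cR}$, and let $\conv(W_\cR)$ be the set of mixtures of its rows. Our goal is an upper bound on the capacity loss $C(W)-C(W_\cR)$. The only fact about capacity that the proof uses is the classical minimax formula \cite{csiszar,kemperman}: for every DMC,
\begin{equation}
    C(W)=\min_{Q\in\cP(\cY)}\max_{x\in\cX}\kl{W_x}{Q}. \label{eq:minimax}
\end{equation}

\section{The Guarantee on the Capacity Loss}

In this section, we recall two definitions from \cite{egger,identification}, state the bound, and prove it in full.

\subsection{Stating the Bound}

\begin{definition}[Distance to the Convex Hull]
For $x\in\cX$, let
\[
    \varepsilon_\cR(x):=\min_{V\in\conv(W_\cR)}\chi^2(W_x,V).
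\]
When this is finite, $W^\star_{Y,x}$ denotes a minimizer and $\kappa(x)$ denotes its least positive mass.
\end{definition}

In \cite{egger}, the hull is assumed to contain a distribution with the same support as $W_x$, which makes $\varepsilon_\cR(x)$ finite.

\begin{definition}[Pseudo-Capacity of the Selected Inputs]
Let $\cP_\eta(\cY):=\{Q\in\cP(\cY): Q(y)\ge\eta \text{ for all } y\}$ and
\[
    C_\eta(W_\cR):=\min_{Q\in\cP_\eta(\cY)}\max_{r\in\cR}\kl{W_r}{Q}.
\]
We denote by $Q^\star_\eta$ a minimizer.
\end{definition}

Note that $Q^\star_\eta$ belongs to the restricted channel $W_\cR$. This is left implicit in the statement of \cite[Thm.~1]{egger} and is specified in its proof. The appendix shows that $W_\cR$ cannot be replaced by $W$ here.

\begin{theorem}\label{thm:main}
Let $\emptyset\ne\cR\subseteq\cX$ and $0<\eta\le\frac{1}{2|\cY|}$, and let $x\in\cX$ be any maximizer of $\kl{W_x}{Q^\star_\eta}$. Let $V\in\conv(W_\cR)$ satisfy $\varepsilon:=\chi^2(W_x,V)<\infty$, and let $\kappa$ be the least positive mass of $V$. Then, with $\rho$ as in \eqref{eq:rho},
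\begin{align}
    &C(W)-C(W_\cR)\le \log(1/\rho)+\varepsilon \nonumber\\
    &\qquad+\sqrt{\log(1/\eta)\,\bigl(C(W_\cR)-\log\kappa\bigr)}\,\sqrt{\varepsilon}. \label{eq:main}
\end{align}
\end{theorem}

Since $\rho\ge 1/2$, we have $\log(1/\rho)\le(1-\rho)/\rho\le 2(|\cY|-1)\eta$. Hence, the choice $V=W^\star_{Y,x}$ gives
\begin{align}
    &C(W)-C(W_\cR)\le 4|\cY|\eta+\varepsilon_\cR(x) \nonumber\\
    &\quad+\sqrt{-\log(\eta)\bigl(C(W_\cR)-\log\kappa(x)\bigr)}\,\sqrt{\varepsilon_\cR(x)}, \label{eq:original}
\end{align}
which is \cite[Thm.~1]{egger}. Every maximizer $x$ is allowed, so one may pick the one with the best bound. Every $\eta$ in the range is allowed as well. This covers the value recommended in \cite{egger} whenever it lies in the range; that value is a heuristic tuning rule, and we make no claim about its optimality.

\subsection{Proving the Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
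Write $Q:=Q^\star_\eta$, draw $\rvY\sim V$, and set
\[
    \rvZ:=\log\frac{V(\rvY)}{Q(\rvY)},\qquad d:=\E[\rvZ]=\kl{V}{Q}\ge 0.
\]

\emph{The mean.} Let $Q_0$ attain the minimum in \eqref{eq:minimax} for $W_\cR$, and put $Q_1(y):=\rho\,Q_0(y)+\eta\,(1-Q_0(y))$. These numbers lie in $[\eta,\rho]$ and sum to $\rho+(|\cY|-1)\eta=1$, so $Q_1\in\cP_\eta(\cY)$. Therefore,
\begin{align}
    d&\overset{(a)}{\le}\max_{r\in\cR}\kl{W_r}{Q}
      \overset{(b)}{\le}\max_{r\in\cR}\kl{W_r}{Q_1} \nonumber\\
     &\overset{(c)}{\le} C(W_\cR)+\log(1/\rho), \label{eq:mean}
\end{align}
where $(a)$ is convexity, $(b)$ is the optimality of $Q$, and $(c)$ holds because $Q_1\ge\rho\,Q_0$.

\emph{The variance.} All masses of $Q$ are at least $\eta$, and hence at most $\rho$. Together with $\kappa\le V(\rvY)\le 1$ and $d\ge0$, this gives $\rvZ-\log(\kappa/\rho)\ge 0$ and $\rvZ-d\le\log(1/\eta)$. Since $\rvZ-d$ has mean zero,
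\begin{align}
    \var(\rvZ)&=\E\bigl[(\rvZ-d)\,(\rvZ-\log(\kappa/\rho))\bigr] \nonumber\\
    &\le\log(1/\eta)\,(d+\log\rho-\log\kappa) \nonumber\\
    &\le\log(1/\eta)\,\bigl(C(W_\cR)-\log\kappa\bigr), \label{eq:var}
\end{align}
where the last step is \eqref{eq:mean}.

\emph{The change of measure.} As $\varepsilon<\infty$, the row $W_x$ vanishes wherever $V$ does. Thus, $\rvU:=W_x(\rvY)/V(\rvY)$ has mean $1$ and variance $\varepsilon$, and
\begin{align}
    C(W)&\overset{(d)}{\le}\kl{W_x}{Q}=\E[\rvU\log\rvU]+\E[\rvU\rvZ] \nonumber\\
    &\overset{(e)}{\le}\varepsilon+d+\cov(\rvU,\rvZ)
     \overset{(f)}{\le}\varepsilon+d+\sqrt{\varepsilon\var(\rvZ)}, \label{eq:change}
\end{align}
where $(d)$ follows from \eqref{eq:minimax} and the choice of $x$, $(e)$ from $u\log u\le u(u-1)$, and $(f)$ from Cauchy--Schwarz. Inserting \eqref{eq:mean} and \eqref{eq:var} into \eqref{eq:change} gives \eqref{eq:main}.
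\end{proof}

\section{Comparison with the Original Proof}

\emph{Ideas that are kept:}
Evaluating \eqref{eq:minimax} at $Q^\star_\eta$, comparing the worst row with a point of the hull by Cauchy--Schwarz, and controlling $\rvZ$ through its mean and range are all due to \cite{egger}. The first two lines of \eqref{eq:var} are the usual argument for the Bhatia--Davis inequality \cite{bhatia}, which \cite{egger} invokes. Step $(f)$ is the Hammersley--Chapman--Robbins inequality \cite{hammersley,chapman}, and a computation like \eqref{eq:change} appears for differential entropy in \cite[Lemma~1]{barletta}. The distribution $Q_1$ is the standard smoothing of $Q_0$ by the uniform distribution.

\emph{Steps that are removed:}
The original proof turns points of the hull into rows of an enlarged channel, and justifies this by a pruning result and a telescoping sum of capacities \cite[Prop.~1 and Lemma~2]{egger}. Here $V$ need not be a row, and step $(a)$ is all that is required of it. The original proof also compares two pseudo-capacities \cite[Lemma~1]{egger}, and returns to capacities by a triangle inequality and two uses of \cite[Lemma~1]{identification}. That lemma rests in turn on a minimax exchange and a further approximation lemma. Here the pseudo-capacity of the full channel never appears, and the explicit competitor $Q_1$ handles the restricted channel. Finally, working with a covariance removes the separate estimate of the second moment of $\rvZ$.

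\emph{A step that is repaired:}
Step $(c)$ in the proof of \cite[Thm.~1]{egger} uses $C_\eta(W_\cR)\le C(W_\cR)$, and step $(g)$ in the proof of \cite[Lemma~1]{egger} similarly puts $C(W_\cR)$ in place of the mean $d$. However, restricting a minimization can only increase its value, and the increase can be strict. For example, if $W_\cR$ is a single row with a mass below $\eta$, then $d=C_\eta(W_\cR)>0=C(W_\cR)$. In \eqref{eq:var}, the excess of $d$ over $C(W_\cR)$ is cancelled by the term $\log\rho$, so the stated bound remains valid with the true capacity under the square root.

\section{Conclusion}

We derived the capacity-loss bound of \cite{egger}, under its original hypotheses, from the mean and the variance of one log-likelihood ratio and a change of measure. The argument more than halves the additive term. It applies to every point of the convex hull at finite $\chi^2$-distance from the distinguished row, so the closest point need not be computed.

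\appendix[Counter-Example for the Full-Channel Minimizer]

This example is not used in the proof. It shows that \eqref{eq:original} would be false if $Q^\star_\eta$ were defined from $W$ instead of $W_\cR$. For $0<s<1/4$, take $\eta=0.01$, $\cR=\{3\}$, and
\[
    W_1=\bigl[\tfrac34,\tfrac14\bigr],\quad
    W_2=\bigl[\tfrac14,\tfrac34\bigr],\quad
    W_3=\bigl[\tfrac34-s,\tfrac14+s\bigr].
\]
The first two rows form a binary symmetric channel, and $W_3$ is a mixture of them. Hence, the uniform distribution attains the minimum in \eqref{eq:minimax} for $W$, both over $\cP(\cY)$ and over $\cP_\eta(\cY)$, and $x=1$ maximizes the divergence from it. Since $C(W_\cR)=0$, the loss is $C(W)=\frac34\log 3-\log 2>0.13$. As $s\to0$, however, $\varepsilon_\cR(1)\to0$ and $\kappa(1)\to1/4$, so the right-hand side of \eqref{eq:original} tends to $8\eta=0.08$.

\end{document}
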